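# Spatial sub-additivity on large regular regions for insured losses induced by Brown–Resnick fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The axiom of spatial sub-additivity requires that enlarging an insured region should not increase the risk of the loss per surface unit. We study it for Brown–Resnick fields whose variogram is continuous and grows faster than logarithmically, and for a class of damage functions containing the finite-variance integer powers of wind speed. Consider a region that satisfies an exterior density condition and has a small enough boundary layer relative to its area, for instance a convex region containing a large disk. We prove that every enlargement of positive area, whatever its shape, strictly reduces the variance. The same holds for expected shortfall, and for any given law-invariant coherent risk measure on $L^1$ other than the mean. Value-at-risk at a level above $1/2$ does not increase, provided the added area exceeds an arbitrary fixed negative power of the initial area. This proviso is removed for convex regions, power variograms with exponent below $2$ and smooth non-degenerate damage functions. Neither geometric condition can be dropped: in particular, the axiom fails for some convex regions of arbitrarily large area.

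**Key words:** Brown–Resnick random field; Expected shortfall; Spatial diversification; Spatial sub-additivity; Value-at-risk; Wind damage.

**Mathematics Subject Classification (2020):** 60F05; 60G60; 60G70; 91G05.

## 1 Introduction

A single windstorm damages many neighbouring buildings. An insurer that extends its activity therefore adds risks which depend on those it already carries, and it is not obvious that its risk per surface unit decreases.

Koch (2017, 2019b) formalized such questions through spatial risk measures and three axioms: invariance under translation, sub-additivity and asymptotic homogeneity. Koch (2019a, Theorems 5 and 7) examined them for powers of Brown–Resnick fields, which model wind damage; see also Koch (2024). Building on the central limit theorem (CLT) of Koch et al. (2019), he obtained the first and third axioms for variance, value-at-risk (VaR) and expected shortfall (ES). Sub-additivity was obtained for variance only, under an isotropic increasing variogram, by comparing two disks or two squares. His Remark 2 conjectures an extension to convex, or even arbitrary, regions. Ahmed et al. (2017) also work with variance, and consider a weaker version of the axiom as well. We know of no earlier proof of the axiom for VaR or ES in these models.

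We assume that the variogram is continuous with super-logarithmic growth, and that the damage function is locally Lipschitz with a growth restriction. Neither isotropy nor monotonicity is needed. The initial region $A$ must satisfy an exterior density condition and have a small enough relative boundary layer, the threshold depending on the model and the risk measure. The larger region $A'\supset A$ is an arbitrary compact set.

Theorems 1 and 2 show that passing from $A$ to $A'$ reduces the variance, ES and every other law-invariant coherent risk measure on $L^1$ except the mean. They also cover VaR at levels above $1/2$, unless the added area is below a prescribed negative power of the area of $A$. That exception disappears for convex $A$ under a smoothness assumption, which holds for the wind model with variogram exponent below $2$ apart from two special values of the mean cost.

Theorem 3 shows that neither geometric condition can be omitted. In particular, the conjecture is false for general pairs of convex regions. It is true for two regions of the same shape (Proposition 3).

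A CLT, even with a rate, cannot give Theorem 2, since the added area may be far smaller than the approximation error. Our main tool is a Gaussian approximation of the *change* in risk, with an error proportional to the added area (Propositions 1 and 2). Its proof uses the characteristic function method of Tikhomirov (1980), a conditional Cramér condition in the spirit of Götze and Hipp (1983), and differentiation with respect to exposures as in Gouriéroux et al. (2000). For independent summands, related estimates of the regression of one term on the sum go back to Zabell (1980).

Section 2 sets out the framework and Section 3 contains the approximation results. Section 4 applies them to the axioms, and Section 5 concludes. We write $\nu$ for Lebesgue measure and $\mathbb B(x,r)$ for a closed disk. The variable $G$ is standard Gaussian, with distribution function $\Phi$, density $\phi$ and quantiles $q_\alpha$. Constants $K$ may change from line to line and never depend on the regions. A quantity is *negligible* in a large parameter $r$ if it is $O(r^{-N})$ for every $N$.

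## 2 Spatial risk measures and cost field model

### 2.1 Spatial risk measures, axioms and regions

Let $\mathcal A$ be the family of compact subsets of $\mathbb R^2$ with positive area. For a cost field $C$ and a classical risk measure $\Pi$, put
$$L_N(A)=\frac1{\nu(A)}\int_AC(x)\,dx,\qquad \mathcal R_\Pi(A)=\Pi(L_N(A)).$$
We write $\mathcal R_2$ when $\Pi$ is the variance and $\mathcal R_{3,\alpha}$ when it is the lower $\alpha$-quantile $\mathrm{VaR}_\alpha$. The axioms of Koch (2017, 2019b) are as follows.

1. *Invariance under translation:* $\mathcal R_\Pi(A+x)=\mathcal R_\Pi(A)$.
2. *Sub-additivity:* $\mathcal R_\Pi(A_1\cup A_2)\le\min\{\mathcal R_\Pi(A_1),\mathcal R_\Pi(A_2)\}$.
3. *Asymptotic homogeneity of order $-k$:* for convex $A$, $\mathcal R_\Pi(\lambda A)=K_1(A)+K_2(A)\lambda^{-k}+o(\lambda^{-k})$ as $\lambda\to\infty$, with $K_2(A)\ne0$.

Let $\mathcal P$ be the class of risk measures
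$$\Pi(X)=\sup_{p\in\mathcal F}\Pi_p(X),\qquad \Pi_p(X)=\int_0^1\mathrm{VaR}_a(X)\,p(a)\,da,\tag{1}$$
where $\mathcal F$ is a uniformly bounded family of non-decreasing probability densities on $(0,1)$, not all constant. Taking $\mathcal F=\{\mathbb 1_{(\alpha,1)}/(1-\alpha)\}$ gives $\mathrm{ES}_\alpha$.

A real-valued coherent risk measure on $L^1$ is Lipschitz, and hence a supremum of expectations under uniformly bounded densities. By the rearrangement argument of Kusuoka (2001), $\mathcal P$ therefore contains all the law-invariant ones except the mean. Each $\Pi\in\mathcal P$ is Lipschitz for the Wasserstein distance $W_1$ and satisfies $\Pi(G)>0$. For centred $X$,
$$\Pi_p(X)=\int_{(0,1)}(1-a)\,\mathrm{ES}_a(X)\,dp(a),\qquad (1-a)\,\mathrm{ES}_a(X)=\min_z\{(1-a)z+\mathbb E(X-z)_+\},\tag{2}$$
with the minimum attained at $\mathrm{VaR}_a(X)$ (Rockafellar and Uryasev, 2002).

Let $(\partial A)^{+r}$ be the closed $r$-neighbourhood of $\partial A$, and define the *boundary ratio*
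$$\omega(A)=\nu((\partial A)^{+1})/\nu(A).$$
Considering a maximal $2$-separated subset of $\partial A$ gives
$$\nu((\partial A)^{+r})\le(r+2)^2\omega(A)\nu(A),\qquad \nu(A)\ge\pi/\omega(A).\tag{3}$$
For $\theta>0$, we call $A$ *$\theta$-regular* if it satisfies the exterior density condition
$$\nu(\mathbb B(x,r)\setminus A)\ge\theta\pi r^2\qquad\text{for all }x\notin A,\ 0<r\le1.$$

A convex region is $1/2$-regular. If its inradius is $\rho\ge1$, comparison with homothetic copies of ratios $1\pm1/\rho$ gives $\omega(A)\le4/\rho$. The closure of a bounded Lipschitz domain is $\theta$-regular for some $\theta$. If $A$ is $\theta$-regular, so is $\lambda A$ for $\lambda\ge1$. Moreover $\omega(\lambda A)\to0$, because $\nu(\partial A)=0$ by Lebesgue's density theorem.

### 2.2 Cost field model

Let $W$ be a centred Gaussian field with stationary increments, $W(0)=0$ and variogram $\gamma(x)=\mathrm{Var}\,W(x)$. Put $Y=\exp(W-\gamma/2)$. The simple Brown–Resnick field is $Z=\max_iU_iY_i$, where $(U_i)$ is a Poisson process with intensity $u^{-2}du$ and the $Y_i$ are independent copies of $Y$. It is stationary and its law depends only on $\gamma$ (Kabluchko et al., 2009). We use measurable versions throughout. The laws of spatial integrals do not depend on the version (Koch, 2019b, Theorem 1 and its proof).

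The cost field is $C=D(Z)$. The following two assumptions hold in the whole paper.

**(V)** $\gamma$ is continuous and $\gamma(x)/\log\|x\|\to\infty$ as $\|x\|\to\infty$.

**(D)** $D:(0,\infty)\to\mathbb R$ is non-constant and locally Lipschitz. The function $D_1(z)=zD'(z)$ satisfies $|D_1(z)|\le K(z^{-b_0}+z^{b_1})$ for some $b_0>0$ and $0<b_1<1/2$.

Then $|D|$ obeys a bound of the same form. We fix $\delta\in(0,1]$ with $(2+\delta)b_1<1$, and put $\varepsilon=\delta/20$ and $\mu=\mathbb EC(0)$.

The wind model of Koch (2019a) has $\gamma(x)=m\|x\|_\Sigma^\psi$, where $\|\cdot\|_\Sigma$ is a Euclidean norm and $0<\psi\le2$. Its damage function is
$$D(z)=\big(\eta+\tau(z^\xi-1)/\xi\big)^\beta,\qquad \tau>0,\quad\beta\in\{1,2,\dots\},\quad\beta\xi<1/2,$$
with the usual logarithm when $\xi=0$. This model satisfies (V) and (D). Deductibles and policy limits preserve (D) as long as $D$ remains non-constant.

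One statement about VaR needs an additional assumption.

**(S)** $\gamma(x)=m\|x\|_\Sigma^\psi$ with $0<\psi<2$, and $D$ is $C^3$. For some $\delta_0>0$, the set $I=\{z>0:|D(z)-\mu|\le\delta_0\}$ is compact and contains no zero of $D'$.

The wind model with $\psi<2$ satisfies (S) whenever $\mu\neq0$ and, if $\xi\ne0$, $\mu\ne(\eta-\tau/\xi)^\beta$.

## 3 Gaussian approximation of the effect of enlarging a region

### 3.1 Localization and covariance

We start from a moving maxima representation due to Dieker and Mikosch (2015) and Hashorva (2018). We prove it together with the tail bound that we need.

**Lemma 1.** *The function $f=Y/\int_{\mathbb R^2}Y$ is well defined, and $e(r)=\mathbb E\int_{\|x\|>r}f(x)\,dx$ is negligible in $r$. If $(\Gamma_i,X_i,f_i)$ is a Poisson process with intensity $dv\,dy\,\mathbb P(df)$, where $v>0$ and $y\in\mathbb R^2$, then $\max_if_i(x-X_i)/\Gamma_i$ is a version of $Z$.*

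*Proof.* Let $Q(x)$ be the unit lattice square containing $x$, and let $T_x=\int_{Q(x)}Y$. By Jensen's inequality,
$$\log\frac{Y(x)}{\sqrt{T_0T_x}}\le\frac12\log Y(x)+\frac12\int_{Q(x)}\log\frac{Y(x)}{Y(y)}\,dy-\frac12\int_{Q(0)}\log Y(y)\,dy.$$
The right-hand side is Gaussian. Since $\sqrt\gamma$ is sub-additive and locally bounded, its mean is at most $-\gamma(x)/4+K(1+\sqrt{\gamma(x)})$ and its standard deviation is at most $\sqrt{\gamma(x)}/2+K$. Hence
$$\mathbb E\big[Y(x)/\sqrt{T_0T_x}\big]\le Ke^{-\gamma(x)/9}.$$
Integrating in $x$ gives $\sum_{j\in\mathbb Z^2}\sqrt{T_j}<\infty$ a.s., so $\int Y<\infty$. It also follows that $\mathbb Ef(x)\le Ke^{-\gamma(x)/9}$, so $e$ is negligible by (V).

A computation of Gaussian means and covariances shows that
$$\text{under }Y(y)\,d\mathbb P,\text{ the field }Y/Y(y)\text{ has the law of }Y(\cdot-y).\tag{4}$$
Therefore, for sites $x_k$ and levels $z_k>0$,
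$$\int\mathbb E\max_k\frac{f(x_k-y)}{z_k}\,dy=\int\mathbb E\Big[Y(y)\max_k\frac{f(x_k)}{z_k}\Big]dy=\mathbb E\max_k\frac{Y(x_k)}{z_k}.$$
This identifies the finite-dimensional distributions. ∎

Let $Z_r(x)$ be the same maximum restricted to $\|X_i-x\|\le r$, and put $C_r=D(Z_r)$. We always take $r\geq 1$ so large that $e(r)\le1/2$. The variable $Z_r(x)$ is Fréchet with scale $1-e(r)$, and $\mathbb P(Z_r(x)\ne Z(x))=e(r)$. Thus $C_r(x)$ is bounded in $L^{2+\delta}$. By Hölder's inequality,
$$d(r)=\|C(0)-C_r(0)\|_2$$
is negligible. Let $c(x)=\mathrm{Cov}(C(0),C(x))$.

**Lemma 2.** *The covariance $c(x)$ is a non-negative, non-increasing function of $\gamma(x)$. It is continuous, negligible in $\|x\|$, and positive at $0$. Moreover,*
$$\mathbb P\big(\log Z(x)-\log Z(0)>u\big)\le\mathbb P\big(\sqrt{\gamma(x)}\,G+\gamma(x)/2>u\big).\tag{5}$$

*Proof.* Take independent Brownian motions $B_i$ and fix $T\ge\gamma(x)/2$. Put $M=\max_iU_ie^{B_i(T)-T/2}$. Define $M'$ by resampling all Brownian increments after time $T-\gamma(x)/2$. The pair $(M,M')$ has the law of $(Z(0),Z(x))$, since the variograms agree. Consequently
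$$c(x)=\mathrm{Var}\,\mathbb E\big[D(M)\,\big|\,U_i,\ B_i(t),\ i\geq1,\ t\le T-\gamma(x)/2\big],$$
which proves the first assertion.

The event in (5) occurs when the index maximizing $U_i\max\{Y_i(x),e^u\}$ satisfies $Y_i(x)>e^u$. Its probability is $\mathbb E[Y(x);Y(x)>e^u]/\mathbb E\max\{Y(x),e^u\}$. The denominator is at least $1$, and (4) evaluates the numerator. This proves (5).

By (5) and uniform integrability, $C$ is continuous in $L^2$. Since $D$ is continuous and non-constant, $c(0)>0$. Finally, $C_r(0)$ and $C_r(x)$ are independent for $r=\|x\|/3$, so $c(x)\le Kd(\|x\|/3)$ for large $\|x\|$. ∎

In particular $\sigma^2=\int c\in(0,\infty)$. A *weight* is a measurable, compactly supported function $w:\mathbb R^2\to[0,1]$. With bars denoting centring, put
$$S_w=\int w\bar C,\qquad\kappa(w)=\mathrm{Var}\,S_w,\qquad c_w(x)=\mathrm{Cov}(C(x),S_w)\in[0,\sigma^2].$$
We identify a set with its indicator. Since $\kappa(A)=\int c(x)\,\nu(A\cap(A-x))\,dx$, (3) gives
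$$\sigma^2-K\omega(A)\le\kappa(A)/\nu(A)\le\sigma^2.\tag{6}$$

### 3.2 Characteristic functions

Write $\varphi_w(t)=\mathbb Ee^{itS_w}$.

**Lemma 3.** *Uniformly over weights with $n=\int w\ge1$, sites $x$, and $|t|\le n^{-1/2+\varepsilon}$,*
$$\varphi_w(t)=e^{-\kappa(w)t^2/2}+O(n^{-3\varepsilon}),\qquad\mathbb E[\bar C(x)e^{itS_w}]=it\,c_w(x)e^{-\kappa(w)t^2/2}+O(|t|n^{-3\varepsilon}).$$

*Proof.* We may assume that $n$ is large. Put $r=n^\varepsilon$, $S=\int w\bar C_r$ and $H=\bar C_r(x)$. Let $U$ and $U'$ be the integrals of $w\bar C_r$ over $\mathbb B(x,2r)$ and $\mathbb B(x,4r)$. Their $L^{2+\delta}$ norms are $O(r^2)$.

The variable $H$ is centred and independent of $S-U$. Using $|1-e^{-iy}-iy|\le2|y|^{1+\delta}$ and Hölder's inequality, we get
$$\mathbb E[He^{itS}]=\mathbb E[H(1-e^{-itU})e^{itS}]=it\,\mathbb E[HUe^{itS}]+O(r^4|t|^{1+\delta}).$$
Similarly, $HU$ is independent of $S-U'$, and $|1-e^{-iy}|\le2|y|^\delta$. Hence
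$$\mathbb E[\overline{HU}e^{itS}]=\mathbb E[\overline{HU}(1-e^{-itU'})e^{itS}]=O(r^4|t|^\delta).$$
As $\mathbb E[HU]=\mathbb E[HS]$ and $r^4|t|^\delta\le n^{-5\varepsilon}$, we obtain
$$\mathbb E[H(e^{itS}-1)]=it\,\mathbb E[HS]\,\mathbb Ee^{itS}+O(|t|n^{-5\varepsilon}).$$
Replacing $C_r$ by $C$ changes each side by $O(|t|\,n\,d(r))$. Therefore
$$\mathbb E[\bar C(x)e^{itS_w}]=it\,c_w(x)\varphi_w(t)+O(|t|n^{-5\varepsilon}).$$
Integration against $w$ yields $\varphi_w'(t)=-t\kappa(w)\varphi_w(t)+O(|t|n^{1-5\varepsilon})$. Solving this equation gives $|\varphi_w(t)-e^{-\kappa(w)t^2/2}|\le Kt^2n^{1-5\varepsilon}$, and both claims follow. ∎

Lemma 3 contains a CLT for regions of any shape. Suppose that $\nu(A_k)\to\infty$ and $\kappa(A_k)/\nu(A_k)\to v^2$, with $v\ge0$. Then $\sqrt{\nu(A_k)}(L_N(A_k)-\mu)\to vG$ in law, and also in $W_1$ since the variances are bounded. Thus, for $\Pi\in\mathcal P$ or $\Pi=\mathrm{VaR}_\alpha$,
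$$\sqrt{\nu(A_k)}\,\big(\mathcal R_\Pi(A_k)-\mu\big)\to v\,\Pi(G).\tag{7}$$

Higher frequencies are controlled through the random amplitudes of well-separated storms.

**Lemma 4.** *There is $\omega_1>0$ with the following property. Let $\omega(A)\le\omega_1$, and let $w\ge\mathbb 1_A$ be a weight with $n=\int w\le2\nu(A)$. For each fixed $N$, both $\varphi_w(t)$ and $\mathbb E[\bar C(x)e^{itS_w}]$ are negligible in $n$, uniformly in $A$, $w$, $x$ and $n^{-1/2+\varepsilon}\le|t|\le n^N$.*

*Proof.* *Step 1: the effect of one amplitude.* By (D),
$$|D_1(z)|(1+1/z)e^{-1/(2z)}\le Kz.\tag{8}$$
With $f$ independent of $Z$, define
$$g(v)=-\frac1v\int D_1(f(x)/v)\,\mathbb 1\{f(x)/v>Z(x)\}\,dx,\qquad v>0.$$
By (8), the same expression with absolute values has mean at most $Kv^{-2}$. So $g$ is a.s. locally integrable. For real $u$, Fubini's theorem gives
$$\int_0^\infty v^{1+iu}\,\mathbb Eg(v)\,dv=-\,\mathbb E\Big[\int f^{1+iu}\Big]\int_0^\infty D_1(z)e^{-1/z}z^{-2-iu}\,dz.$$
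The first factor is continuous in $u$ and equals $1$ at $0$. The second is analytic in a strip around the real axis, and is not identically zero by Fourier uniqueness. Hence, with positive probability, $g$ is not a.e. zero.

By Lebesgue's differentiation theorem and countability, there are a rational $a\ne0$ and a compact interval $J\subset(0,\infty)$ with rational endpoints such that
$$p_0=\mathbb P\Big(\int_J|g-a|\le|a||J|/8\Big)>0.$$

Suppose that $\mathbb B(y,R)\subset A$ and $r\ge R$. Define
$$g_y(v)=-\frac1v\int_{\mathbb B(y,r)}w(x)D_1(f(x-y)/v)\,\mathbb 1\{f(x-y)/v>Z_r(x)\}\,dx.$$
We have $\mathbb P(Z_r(x)<z)\le e^{-1/(2z)}$ and $\mathbb P(Z_r(x)<z\le Z(x))\le e^{-1/(2z)}e(r)/z$. By (8), the expected $L^1(J)$ distance between $g_y$ and the copy of $g$ built from $Z(y+\cdot)$ is therefore at most $Ke(R)$. We can thus fix $R$, independently of $A,w,y,r$, so that
$$\int_J|g_y-a|\le|a||J|/4\tag{9}$$
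has probability at least $3p_0/4$.

*Step 2: many independent storms.* Take $\omega_1=(R+3)^{-2}/2$ and $r=n^{\varepsilon/2}$, with $n$ large. By (3), the set $\{y:\mathbb B(y,R+1)\subset A\}$ has area at least $n/4$. It therefore contains at least $n/(400\pi r^2)$ points $y_j$ that are $10r$-separated.

Fix $\varrho\in(0,1]$ with $m_0=\pi\varrho^2|J|\le p_0/4$. Call $j$ *good* if both of the following hold:

- exactly one Poisson point has $(\Gamma,X)\in J\times\mathbb B(y_j,\varrho)$;
- (9) holds for the centre and shape of that point, with $Z_r$ computed from the other points.

By Mecke's formula, $j$ is good with probability at least $m_0(3p_0/4-m_0)\ge m_0p_0/2$. This event depends only on points centred in $\mathbb B(y_j,3r)$, so these events are independent. It does not depend on the position of that point's $\Gamma$ within $J$.

Let $H$ be $1$ or $\bar C_r(x)$. Discard the index, if any, for which $\mathbb B(y_j,3r)$ meets $\mathbb B(x,r)$. Condition on everything except the coordinates $\Gamma_j$ attached to the remaining good indices. These coordinates are then independent and uniform on $J$, and $H$ is fixed. Moreover,
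$$\int w\bar C_r=\text{constant}+\sum_{j\text{ good}}F_j(\Gamma_j),$$
because the corresponding storms act on disjoint disks. By Fubini's theorem, $F_j$ is absolutely continuous and its derivative is the function in (9). Consequently
$$\Big|\int_Je^{itF_j}\Big|\le\Big|\int_Je^{itF_j}\frac{F_j'}a\Big|+\frac{|J|}4\le\frac2{|ta|}+\frac{|J|}4.$$

The conditional characteristic function $\varphi_j$ of $F_j(\Gamma_j)$ thus has modulus at most $1/2$ for $|t|\ge8/(|a||J|)$. Iterating the standard inequality $1-|\varphi_j(2t)|^2\le4(1-|\varphi_j(t)|^2)$ gives $|\varphi_j(t)|\le1-\min(1,t^2)/K$ for all $t$. Averaging over the good events, which are independent of $H$, we find
$$\Big|\mathbb E\Big[H\exp\Big(it\int w\bar C_r\Big)\Big]\Big|\le K\exp\Big(-\frac{n\min(1,t^2)}{Kr^2}\Big)\le Ke^{-n^\varepsilon/K}.$$
Replacing $C_r$ by $C$ costs $O((1+n|t|)d(r))$, which is negligible. ∎

### 3.3 Comparison of nested regions

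From now on, for $A\subset A'$ in $\mathcal A$, we write
$$B=A'\setminus A,\qquad n=\nu(A),\qquad b=\nu(B),\qquad L=L_N(A)-\mu,\qquad L'=L_N(A')-\mu.$$
Let $s$ and $s'$ be the standard deviations of $L$ and $L'$. Using (6), we decrease $\omega_1$ so that $\omega(A)\le\omega_1$ implies $\kappa(A)\ge\sigma^2n/2$.

**Proposition 1.** *Fix $N$. Uniformly over $\omega(A)\le\omega_1$, $0<b\le n$ and $z\in\mathbb R$,*
$$\mathbb E(L'-z)_+-\mathbb E(L-z)_+=\int_s^{s'}\phi(z/v)\,dv+O(bn^{-3/2-\varepsilon}),\tag{10}$$
$$\mathbb P(L'>z)-\mathbb P(L>z)=\Phi(z/s)-\Phi(z/s')+O(bn^{-1-\varepsilon}+n^{-N}).\tag{11}$$

*Proof.* For $u\in[0,1]$, put $w_u=\mathbb 1_A+u\mathbb 1_B$, $n_u=n+ub$ and $L_u=S_{w_u}/n_u$. Since $c\ge0$, the standard deviation $s_u$ of $L_u$ is of exact order $n^{-1/2}$. With dots denoting derivatives in $u$,
$$\dot L_u=\int j_u\bar C,\qquad j_u=\frac{\mathbb 1_B-bw_u/n_u}{n_u},\qquad\int|j_u|\le\frac{2b}n.$$
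Hence $|\dot s_u|\le\|\dot L_u\|_2\le Kb/n$, and $\mathrm{Cov}(\dot L_u,L_u)=s_u\dot s_u$.

We integrate Lemmas 3 and 4 against $j_u$, at frequency $t/n_u$. For $|t|\le n_u^{1/2+\varepsilon}$ this gives
$$\mathbb E[\dot L_ue^{itL_u}]=it\,s_u\dot s_ue^{-s_u^2t^2/2}+O(b|t|n^{-2-3\varepsilon}).$$
For larger $|t|$, up to any fixed power of $n$, the left-hand side is $b$ times a negligible quantity.

Let $\vartheta$ be an independent variable with a $C^\infty$ density supported in $[-1,1]$. Let $h=n^{-M}$ with $M\ge4$ fixed, and let $k_h$ be the density of $h\vartheta$. The function
$$m_u(z)=\mathbb E[\dot L_uk_h(z-L_u)]=\partial_u\mathbb P(L_u+h\vartheta>z)$$
has integral zero and Fourier transform $\mathbb E[\dot L_ue^{itL_u}]\,\mathbb Ee^{ith\vartheta}$. The last factor is $1+O(h|t|)$, and the integral of its modulus over $|t|>n/h$ is negligible.

Let $\Delta(t)$ be the difference between this transform and $it\,s_u\dot s_ue^{-s_u^2t^2/2}$. The preceding bounds give
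$$\int|\Delta(t)|\,dt=O(bn^{-1-\varepsilon}),\qquad\int|\Delta(t)/t|\,dt=O(bn^{-3/2-\varepsilon}).$$
By Fourier inversion,
$$m_u(z)=-\partial_u\Phi(z/s_u)+O(bn^{-1-\varepsilon}),\tag{12}$$
$$\mathbb E[\dot L_u;\,L_u+h\vartheta>z]=\int_z^\infty m_u=\dot s_u\phi(z/s_u)+O(bn^{-3/2-\varepsilon}).\tag{13}$$

Lemma 4 and Fourier inversion also show that $L_u+h\vartheta$ has a density bounded by $Kn$. So the events $\{L_u>z\}$ and $\{L_u+h\vartheta>z\}$ differ with probability at most $Kn^{1-M}$. Integrating (12) in $u$, with $M\ge N+1$, proves (11).

By the Cauchy–Schwarz inequality, deleting $h\vartheta$ in (13) costs $O(bn^{-5/2})$. Since $(L'-z)_+-(L-z)_+=\int_0^1\dot L_u\mathbb 1\{L_u>z\}\,du$, we obtain (10). ∎

The term $n^{-N}$ in (11) is the only error not proportional to $b$. Under (S), it can be removed by a Gaussian integration by parts of the kind used in Malliavin calculus.

**Proposition 2.** *Assume (S). For convex $A$ with large enough inradius, $0<b\le n$ and $|z|\le\delta_0/8$, (11) holds without the term $n^{-N}$.*

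*Proof.* By (11) with $N=92$, we may assume that $b\le n^{-90}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\delta_0/2,\delta_0/2]$ and supported in $[-\delta_0,\delta_0]$. We first show that
$$\big|\mathbb E[\chi(L)\dot L_ue^{itL_u}]\big|\le Kb|t|^{-3/2},\qquad|t|\ge n^{44}.\tag{14}$$
Put $a=|t|^{-1/22}$, so that $n\le a^{-1/2}$. In Steps 1 and 2, "negligible" refers to $1/a$. Since $\|\dot L_u\|_2\le Kb$, events of negligible probability can be discarded.

*Step 1: finding a disk on which $D'(Z)$ does not vanish.* Choose $\delta_1>0$ such that $D'(z)\ne0$ whenever $\log z$ is within $4\delta_1$ of $\log I$.

As $A$ is convex and contains a unit disk, its diameter is at most $2n$. Take a maximal $a$-separated subset $\{x_j\}$ of $\{x:\mathbb B(x,a)\subset A\}$. It has at most $Kna^{-2}\le Ka^{-3}$ elements. By convexity, each point of $A$ is within $(2n+1)a\le3\sqrt a$ of some $x_j$.

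By (5) and Kolmogorov's criterion, $\log Z$ has a version whose local $\psi/4$-Hölder constants have all moments. Outside a negligible event, $\log Z$ therefore varies by at most $\delta_1/2$ between points of $A$ at distance at most $3\sqrt a$.

If $\chi(L)\ne0$, the intermediate value theorem provides $x\in A$ with $Z(x)\in I$. Let $\zeta$ be a smooth cutoff equal to $1$ within $\delta_1$ of $\log I$ and to $0$ beyond distance $2\delta_1$. Define
$$\chi_j=\zeta(\log Z(x_j))\prod_{i<j}\big(1-\zeta(\log Z(x_i))\big).$$
Outside the negligible event, $\chi(L)=\sum_j\chi(L)\chi_j$. It suffices to bound each $|\mathbb E[\chi(L)\chi_j\dot L_ue^{itL_u}]|$ by $Kba^{-8}t^{-2}$.

*Step 2: integration by parts.* Fix $j$ and put $x^*=x_j+(a,0)$. By stationarity we may write $Z=\max_iY_i(\cdot-x^*)/\Gamma_i$, where $\Gamma_1<\Gamma_2<\cdots$ are unit-rate Poisson arrivals.

Let $M=\lceil1/a\rceil$. Define $Z^*$ as the maximum over $i\le M$ on $\mathbb B(x_j,a)$, and as $Z$ elsewhere. The suprema of $Y$ and $1/Y$ over $\mathbb B(0,2)$ have all moments, and $\mathbb E(\Gamma_1/\Gamma_i)^k\le k!\,i^{-k}$. Comparing each term $i>M$ with the first, Markov's inequality shows that $\mathbb P(Z^*\ne Z)$ is negligible.

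Let $\Psi(x)=\Psi_0((x-x_j)/a)$, where $\Psi_0$ is a fixed non-zero smooth function with values in $[0,1]$, supported in the open unit disk. Since $\psi<2$, the spectral density of $W$ is comparable to $\|\cdot\|^{-2-\psi}$. Its Cameron–Martin space thus contains all smooth compactly supported functions vanishing at $0$, including $\Psi(x^*+\cdot)$. By self-similarity, the squared norm of this function is a constant times $a^{-\psi}$.

Extract the Gaussian coordinate in this direction from each of $W_1,\dots,W_M$, and separate the mean of these coordinates from their differences. We obtain
$$Z^*=e^{V\Psi}Z^\perp,$$
where $V$ is centred Gaussian, independent of $Z^\perp$, with variance of exact order $a^{1+\psi}$.

Let $\Omega_j$ be the event that, on $\mathbb B(x_j,a)$, the function $\log Z^\perp$ stays within $3\delta_1$ of a single point of $\log I$. Let $\zeta_0$ be a smooth cutoff equal to $1$ on $[-\delta_1/2,\delta_1/2]$ and supported in $[-\delta_1,\delta_1]$. Outside a negligible event, $\chi_j\ne0$ implies that $\Omega_j$ occurs and $\zeta_0(V)=1$. We may therefore replace $Z$ by $Z^*$ and insert the factor $\mathbb 1_{\Omega_j}\zeta_0(V)$.

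Condition on $Z^\perp$, on the event $\Omega_j$, and let $F(v)$ be the value of $L_u$ when $V=v$. For $|v|\le\delta_1$, the function $D_1(e^{v\Psi}Z^\perp)$ has constant sign on the disk and is bounded away from zero. As $w_u=1$ there,
$$|F'|\ge a^2/(Kn),\qquad|F''|+|F'''|\le Ka^2/n.$$
The factor $\chi(L)\chi_j\dot L_u\zeta_0(v)$ and its first two derivatives in $v$ are bounded by a function of $Z^\perp$ with mean at most $Kb$. Two integrations by parts in $v$ give the bound
$$Kb\,\frac{n^2}{a^4t^2\,\mathrm{Var}\,V}\le Kba^{-8}t^{-2}.$$
Summing over $j$ gives $Kba^{-11}t^{-2}$, which is (14).

*Step 3: conclusion.* By (14), the signed measure $\mathbb E[\chi(L)\dot L_u;L_u\in dz]$ has a continuous density $\tilde m_u$, bounded uniformly in $u$. With $h=n^{-90}$, Fourier inversion gives
$$\sup|\tilde m_u-\tilde m_u*k_h|\le Kb(hn^{88}+\sqrt h)\le Kbn^{-2}.$$
Let $|z|\le\delta_0/8$. If $\chi(L)\ne1$ and $|L_u-z|\le h$, then $|L_u-L|\ge\delta_0/4$. By Chebyshev's inequality this has probability at most $Kb^2/n^2$. Hence
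$$|\tilde m_u*k_h(z)-m_u(z)|\le Kh^{-1}b^2n^{-2}\le Kbn^{-2},$$
and $\tilde m_u(z)$ also satisfies (12).

Approximating $\mathbb 1_{(z,\infty)}$ from below by smooth increasing functions yields
$$\mathbb E\big[\chi(L)\big(\mathbb 1\{L'>z\}-\mathbb 1\{L>z\}\big)\big]=\int_0^1\tilde m_u(z)\,du.$$
With $1-\chi(L)$ in place of $\chi(L)$, the left-hand side is at most $\mathbb P(|L'-L|\ge\delta_0/4)\le Kb^2/n^2$ in modulus. This completes the proof. ∎

## 4 Spatial risk measures induced by functions of Brown–Resnick fields

### 4.1 Spatial risk measures associated with variance

**Theorem 1.** *Assume (V) and (D), and fix $\theta>0$. There is $\omega_0>0$ such that $\mathcal R_2(A')<\mathcal R_2(A)$ whenever $A\subset A'$ belong to $\mathcal A$, $\nu(A'\setminus A)>0$, and $A$ is $\theta$-regular with $\omega(A)\le\omega_0$. For convex $A$, it suffices that the inradius be at least*
$$\frac8{\sigma^2}\int_{\mathbb R^2}\|x\|\,c(x)\,dx.$$

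*Proof.* Choose $r_*\in(0,1]$ such that $c\ge c(0)/2$ on $\mathbb B(0,r_*)$, and put $\theta_*=\theta\pi r_*^2c(0)/(2\sigma^2)$. Since $c\geq0$, regularity gives $c_A(x)\le(1-\theta_*)\sigma^2$ for $x\notin A$. Therefore
$$\kappa(A')=\kappa(A)+\int_B(c_A+c_{A'})\le\kappa(A)+(2-\theta_*)\sigma^2b.$$
For small $\omega_0$, (6) gives $\kappa(A)\ge(1-\theta_*/4)\sigma^2n$. Hence
$$\frac{\mathcal R_2(A')}{\mathcal R_2(A)}\le\frac{1+(2-\theta_*/2)\,b/n}{(1+b/n)^2}<1.\tag{15}$$

Now let $A$ be convex with inradius $\rho$. For $x\notin A$, the region lies in a half-plane whose boundary passes through $x$. As $c$ is even, $c_A(x)\le\sigma^2/2$.

For $\|x\|\le\rho$, the set $A\cap(A-x)$ contains a homothetic copy of $A$ of ratio $1-\|x\|/\rho$. So its area is at least $(1-2\|x\|/\rho)n$, and this bound is trivial for $\|x\|>\rho$. The stated condition on $\rho$ then gives $\kappa(A)\ge3\sigma^2n/4$. It follows that
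$$\kappa(A')\le\kappa(A)+\tfrac32\sigma^2b\le\kappa(A)(1+2b/n)<\kappa(A)(1+b/n)^2.\qquad∎$$

### 4.2 Spatial risk measures associated with expected shortfall and value-at-risk

The next theorem is our main result.

**Theorem 2.** *Assume (V) and (D). Fix $\theta>0$, $\Pi\in\mathcal P$ (for example ES at any level), $\alpha\in(1/2,1)$ and $N>0$. There is $\omega_0>0$ such that, for every $\theta$-regular $A\in\mathcal A$ with $\omega(A)\le\omega_0$ and every $A'\in\mathcal A$ containing $A$:*

1. *$\mathcal R_\Pi(A')<\mathcal R_\Pi(A)$ if $\nu(A'\setminus A)>0$.*
2. *$\mathcal R_{3,\alpha}(A')\le\mathcal R_{3,\alpha}(A)$ if $\nu(A'\setminus A)\ge\nu(A)^{-N}$.*

*If (S) also holds, there is $\rho_0$ such that:*

3. *$\mathcal R_{3,\alpha}(A')\le\mathcal R_{3,\alpha}(A)$ for every convex $A\in\mathcal A$ with inradius at least $\rho_0$ and every $A'\in\mathcal A$ containing $A$.*

*Proof.* *The case $b>n$.* Here $\Pi$ may also stand for $\mathrm{VaR}_\alpha$, since we only use (7) and $\Pi(G)>0$. Consider any sequence of pairs with $b>n$ and $\omega(A)\to0$. By (6) and (7), $\sqrt n(\mathcal R_\Pi(A)-\mu)\to\sigma\Pi(G)$. Since $\kappa(A')\le\sigma^2\nu(A')$ and $\nu(A')>2n$, applying (7) along subsequences gives
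$$\limsup\sqrt n\,(\mathcal R_\Pi(A')-\mu)\le\sigma\Pi(G)/\sqrt2.$$
All three statements follow in this case.

From now on, $0<b\le n$. By (15) and $\kappa(A')\ge\kappa(A)$,
$$\frac s2\le s'\le s\Big(1-\frac{\theta_*b}{16n}\Big).\tag{16}$$
By Lemma 3, both $L/s$ and $L'/s'$ converge to $G$ in $W_1$ as $\omega(A)\to0$, uniformly in $A'$.

*Point 1.* Let $M$ bound the family $\mathcal F$ in (1). For small $\omega_0$, the supremum defining $\Pi(L')$ can be restricted to those $p$ with $\Pi_p(L')\ge s'\Pi(G)/2$.

Choose $a_0\in(0,1/2)$ with $M\sqrt{a_0}\le\Pi(G)/4$. The Cauchy–Schwarz inequality gives $(1-a)\mathrm{ES}_a(L')\le s'\sqrt{a(1-a)}$. By (2), for each retained $p$ the measure $dp$ therefore gives mass at least $\Pi(G)/4$ to $[a_0,1-a_0]$. Its total mass is at most $M$.

Put $z_a=\mathrm{VaR}_a(L)$. By (2) and (10), for all $a\in(0,1)$,
$$(1-a)\big(\mathrm{ES}_a(L')-\mathrm{ES}_a(L)\big)\le\mathbb E(L'-z_a)_+-\mathbb E(L-z_a)_+\le-\int_{s'}^s\phi(z_a/v)\,dv+Kbn^{-3/2-\varepsilon}.$$
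For $a\in[a_0,1-a_0]$, Chebyshev's inequality gives $|z_a|\le s/\sqrt{a_0}$. Integrating against $dp$ and taking the supremum, we obtain
$$\Pi(L')-\Pi(L)\le-\tfrac14\Pi(G)\,\phi(2/\sqrt{a_0})\,(s-s')+KMbn^{-3/2-\varepsilon}.$$
By (16), $s-s'\ge bn^{-3/2}/K$. The right-hand side is thus negative for large $n$, whatever the value of $b$. By (3), a small $\omega_0$ forces $n$ to be large.

*Points 2 and 3.* Put $z=\mathrm{VaR}_\alpha(L)$. As $\omega(A)\to0$, we have $z\to0$ and $z/s\to q_\alpha>0$. By (16),
$$\Phi(z/s)-\Phi(z/s')\le-b/(Kn).$$
For Point 2, apply (11) with $N+2$ in place of $N$. For Point 3, apply Proposition 2. In both cases the error is $O(bn^{-1-\varepsilon})$. So, for large $n$,
$$\mathbb P(L'>z)<\mathbb P(L>z)\le1-\alpha,$$
which implies $\mathrm{VaR}_\alpha(L')\le z$. ∎

We can now state all three axioms together.

**Corollary 1.** *Assume (V) and (D). Let $\Pi$ be the variance, a member of $\mathcal P$, or $\mathrm{VaR}_\alpha$ with $\alpha\in(1/2,1)$.*

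1. *$\mathcal R_\Pi$ is invariant under translation.*
2. *For variance and $\Pi\in\mathcal P$, sub-additivity holds for any two $\theta$-regular regions with boundary ratios at most some $\omega_0(\theta,\Pi)>0$. In particular it holds for any two convex regions with large enough inradii. Under (S), the latter statement also holds for $\mathrm{VaR}_\alpha$.*
3. *For every $A\in\mathcal A$, $\mathcal R_2(\lambda A)\sim\sigma^2/(\lambda^2\nu(A))$ as $\lambda\to\infty$. For the other risk measures,*
$$\mathcal R_\Pi(\lambda A)=\mu+\frac{\sigma\,\Pi(G)}{\lambda\sqrt{\nu(A)}}+o(1/\lambda).$$

*Proof.* Point 1 follows from stationarity. For Point 2, apply Theorems 1 and 2 with $A=A_i$ and $A'=A_1\cup A_2$, noting that adding a null set does not change the loss. For Point 3, continuity of translations in $L^1$ and dominated convergence give $\kappa(\lambda A)/\nu(\lambda A)\to\sigma^2$. Then (7) applies. ∎

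Points 1 and 3 only slightly extend results of Koch (2019a,b). The substance of the corollary is Point 2, in which $A_1\cup A_2$ need not be convex or regular.

### 4.3 Other regions

A large area alone does not guarantee diversification, and neither does a small boundary ratio alone.

**Theorem 3.** *Assume (V) and (D), and let $\Pi$ be as in Corollary 1. In each of the following configurations there are regions $A\subset A'$ with $\mathcal R_\Pi(A')>\mathcal R_\Pi(A)$.*

1. *$A$ is a rectangle of arbitrarily large area and $A'$ is a triangle.*
2. *$A$ is a union of two rectangles, $\omega(A)$ is arbitrarily small, and $A'$ is the convex hull of $A$.*

*Proof.* Let $c_1(y)=\int_{\mathbb R}c(x_1,y)\,dx_1$. By Lemma 2, $c_1$ is continuous, non-negative and rapidly decreasing, with $c_1(0)>0$ and $\int c_1=\sigma^2$.

For $E\in\mathcal A$, put $E_\ell=\{(\ell x_1,x_2):x\in E\}$. By dominated convergence, as $\ell\to\infty$,
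$$\ell\,\mathcal R_2(E_\ell)\to V(E)=\frac1{\nu(E)^2}\int c_1(y)\,\nu\big(E\cap(E-(0,y))\big)\,dy.$$
For the other risk measures, (7) gives $\sqrt\ell\,(\mathcal R_\Pi(E_\ell)-\mu)\to\Pi(G)\sqrt{V(E)}$. It therefore suffices to find $E\subset E'$ with $V(E)<V(E')$, and to take $A=E_\ell$ and $A'=E'_\ell$ with $\ell$ large.

*Point 1.* Let $E'$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,a)$, and let $E=[0,9/10]\times[0,a/10]$. As $a\to0$,
$$V(E)\to\tfrac{10}9c_1(0),\qquad V(E')\to c_1(0)\int_0^14(1-x_1)^2\,dx_1=\tfrac43c_1(0).$$
A small $a$ gives the result.

*Point 2.* Let $E'=[0,1]\times[-R,R]$ and $E=\{x\in E':|x_2|\ge a\}$. Put
$$T_R=\int c_1(y)\Big(1-\frac{|y|}{2R}\Big)_+dy,\qquad T_R^*=\int_{-R}^Rc_1(y)\,dy.$$
As $a\to0$,
$$V(E)=\frac{2RT_R-4aT_R^*+o(a)}{(2R-2a)^2}=V(E')+\frac a{R^2}(T_R-T_R^*)+o(a).$$
For $R\geq1$ we have $\sigma^2-T_R\ge1/(KR)$, whereas $\sigma^2-T_R^*$ is negligible in $R$. So $V(E)<V(E')$ for each large $R$ and small enough $a$. Finally, $\limsup_{\ell\to\infty}\omega(E_\ell)\le K/R$. ∎

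Thin convex bodies play a similar role in Bonnet et al. (2021), who show that the mean distance between random points is not monotone under inclusion.

For regions of the same shape, no size restriction is needed. This follows quickly from Lemma 2 and known inequalities, and it includes the comparison of disks and of squares in Koch (2019a), in its non-strict form.

**Proposition 3.** *Assume (V) and (D), and suppose that $\gamma(x)$ is a non-decreasing function of $\|x\|$. Let $A_1,A_2\in\mathcal A$ satisfy $\nu(A_2)\ge\nu(A_1)$.*

1. *If the regions are similar, or if $A_1$ is a disk, then $\mathcal R_2(A_2)\le\mathcal R_2(A_1)$.*
2. *If the regions are similar and $D$ is monotone, then $\mathcal R_\Pi(A_2)\le\mathcal R_\Pi(A_1)$ for all $\Pi\in\mathcal P$.*

*Proof.* 1. By Lemma 2, $c$ is radial and non-increasing. Also, $\mathcal R_2(A)=\mathbb E\,c(X-X')$ for independent uniform points $X,X'$ of $A$. This settles the case of similar regions. If $A_1$ is a disk, Riesz's rearrangement inequality bounds $\mathcal R_2(A_2)$ by its value for a disk of area $\nu(A_2)$, and the first case applies.

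2. Corradini and Strokorb (2024) show that increasing the entries of the variogram matrix of a Hüsler–Reiss vector decreases it in the supermodular order. Let $T$ be a similarity mapping $A_1$ onto $A_2$. Apply their result to the vectors $(Z(x_i))_{i\le k}$ and $(Z(Tx_i))_{i\le k}$, with the supermodular function $(k^{-1}\sum_iD(z_i)-z)_+$. Drawing the $x_i$ independently and uniformly in $A_1$ and letting $k\to\infty$ gives
$$\mathbb E(L_N(A_2)-z)_+\le\mathbb E(L_N(A_1)-z)_+\qquad\text{for all }z.$$
We conclude by (1) and (2). ∎

## 5 Conclusion

Under (V) and (D), an insurer covering a regular region with a small enough boundary ratio lowers the variance and ES of its loss per surface unit by any extension of positive area. For VaR above the median, no increase occurs unless the extension is extremely small, and under (S) there is no exception for wide convex regions. By contrast, extending a long thin region, or filling a narrow gap, can increase all these risks.

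Two questions remain open. We do not know whether the lower bound on the added area in Theorem 2, Point 2, can be removed for the Smith field ($\psi=2$) or for non-convex regions. In addition, our size threshold is explicit only for variance, and explicit values for VaR and ES would be useful in practice.
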